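# Rate-optimal estimation of Lyapunov exponents for random coefficient vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability and the tails of the autoregression $X_{j+1}=A_jX_j+B_j$ in $\mathbb R^d$ are governed by Lyapunov exponents of its unobserved random coefficients. We obtain the minimax rate for estimating the top exponent from one stationary trajectory, although for $d\ge2$ the law of the coefficients is not identified. The coefficient density is assumed to be supported in a known ball, positive near the origin and Hölder smooth of order $\alpha>(d-1)/2$. Over processes with tail index at most $\kappa$, the rate is $n^{-1/2}$ if $\kappa<d$, $(\log n/n)^{1/2}$ if $\kappa=d$, and $n^{-(\alpha+d)/(2\alpha+d+\kappa)}$ if $\kappa>d$. We also find the optimal rates for the moment Lyapunov exponents whose order is not an even integer. Adaptation to $\kappa$ is free, and adaptation to $\alpha$ costs at most a logarithmic factor. As an application, the tail index is estimated at the parametric rate in every dimension, for any $\alpha>0$.

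## 1. Introduction

We study the random coefficient vector autoregression, in which a stretch $X_1,\dots,X_{n+1}$ of a stationary $\mathbb R^d$-valued process is observed and
$$X_{j+1}=A_jX_j+B_j. \tag{1.1}$$
The $d\times(d+1)$ matrices $\Gamma_j=(A_j,B_j)$ are unobserved and i.i.d. with unknown density $f$, and $\Gamma_j$ is independent of $X_1,\dots,X_j$. We shall determine the optimal rates for estimating
$$\gamma(0)=\lim_{j\to\infty}\frac1j\log|A_j\cdots A_1|\ \text{ a.s.},\qquad \gamma(s)=\lim_{j\to\infty}\frac1{js}\log \mathbb E|A_j\cdots A_1|^s,\quad s>0.$$
The sign of the top Lyapunov exponent $\gamma(0)$ decides whether a stationary solution exists [5]. The zero of $s\mapsto\gamma(s)$ is the tail index of that solution [15].

Each coordinate of (1.1) is a linear random coefficient regression. The nonparametric theory of that model goes back to [1]; see also [11, 12]. For one exogenous regressor with a density of order $|x|^{-\beta-2}$, $\beta>1$, Holzmann and Meister [13] showed how $\beta$ determines the optimal rate for the coefficient density. In (1.1) polynomial design tails need not be assumed, because the coefficients generate them [15]. We ask how these tails limit what can be learned about the dynamics.

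The classical theory of (1.1) concerns the means and covariances of the coefficients [18]. Lyapunov exponents and tail indices have been estimated at the rate $n^{-1/2}$ in GARCH-type models, where the coefficients can be recovered from parametric residuals [2, 9, 10]. Nonlinear autoregressions with additive noise are treated in [19]. For $d=1$, [20] tests the sign of $\gamma(0)$, and [8] estimates the law of $A_j$ from a vanishing fraction of the sample. We know of no minimax theory for the Lyapunov exponents of (1.1).

There are three obstacles.

- The exponents concern $A_j$ alone, which is separated from $B_j$ only at $|X_j|=\infty$.
- For $d\ge2$ they are nonlinear functionals of $f$, in general without a closed form.
- For $d\ge2$ one cannot estimate $f$ first, because it is not identified. The transition law depends only on the Fourier transform of $f$ on matrices of rank one. Adding $(\partial_{11}\partial_{22}-\partial_{12}\partial_{21})h$ to $f$, for a test function $h$, does not change it there.

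We work under the following condition.

**Assumption 1** (Coefficient density). For some $\alpha>0$ and a known $M\ge1$, the density $f$ vanishes outside the ball of radius $M$ around the origin, is at least $1/M$ on the ball of radius $1/M$, and has Hölder norm $\|f\|_{C^\alpha}\le M$.

No independence between the entries of $\Gamma_j$ is required. Unbounded coefficients and companion matrices are not covered.

For $\alpha>(d-1)/2$ we show that the parametric rate for $\gamma(0)$ is attainable over the processes with tail index at most $\kappa$ if and only if $\kappa<d$, and we find the optimal rate in all other cases. For $\gamma(s)$ with $s\notin\{2,4,\dots\}$ the threshold is $\kappa=d+2s$. Our estimator uses the polynomial regressions of Beran and Hall [1] to approximate the transfer operator of Kesten [15]. Sieve estimation of a Perron–Frobenius eigenvalue appears in [7], for an operator acting on the observed state space, whereas ours acts at infinity. As in [13], we do not divide by an estimate of the design density.

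Section 2 defines the estimator. Section 3 contains the matching risk bounds and a central limit theorem. Section 4 treats adaptation and the tail index. All proofs are given in Section 5.

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\mathbb S^{d-1}$ for the unit sphere with its uniform probability measure. The norm $\|\cdot\|_{C^\alpha}$ controls the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constant of the highest ones. The relation $a\asymp b$ means that $a/b$ stays between two positive constants. The letters $k,l,T$ always denote powers of two, also as summation indices.

## 2. The estimator

Following [13], we normalize the data by
$$Z_j=\frac{(X_j,1)}{\sqrt{1+|X_j|^2}}\in\mathbb S^d,\qquad U_j=\frac{X_{j+1}}{\sqrt{1+|X_j|^2}}=\Gamma_jZ_j .$$
The density $f_{U|Z}(\cdot|z)$ of $\Gamma z$ is a marginal of $f$ in rotated coordinates. Uniformly in $z$ and $f$, it is therefore supported in $\{|v|\le M\}$, bounded in $C^\alpha$, and bounded away from zero on $\{|v|\le 1/(2M)\}$. On the equator $z=(\theta,0)$, which corresponds to $|X|=\infty$, we have $\Gamma z=A\theta$.

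Let $\mathcal H$ be the space of even functions in $L^2(\mathbb S^{d-1})$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For $g\in\mathcal H$ put $\bar g=\langle g,1\rangle$ and $g_s(v)=|v|^sg(v/|v|)$. The transfer operator
$$P_sg(\theta)=\mathbb E\,g_s(A\theta)$$
satisfies $P_s^j1(\theta)=\mathbb E|A_j\cdots A_1\theta|^s$. Its spectral radius is $\lambda(s)=\exp(s\gamma(s))$; see Lemma 5.1. We estimate $P_s$ by decomposing $g_s$ into polynomials.

**Assumption 2** (Kernel). The functions $w,\chi:\mathbb R^d\to\mathbb R$ are smooth and even in each coordinate. The function $w$ equals one near the origin and is supported in the $\ell^1$ unit ball. The function $\chi$ equals one for $|v|\le M$ and vanishes for $|v|\ge2M$.

For $F$ on $[-3M,3M]^d$ let $F^\circ(\phi)=F(3M\cos\phi_1,\dots,3M\cos\phi_d)$, and let $\|F\|_p$ be the $L^p$ norm of $F^\circ$ on the torus. Define $V_kF$ by multiplying the Fourier coefficient of $F^\circ$ at $m\in\mathbb Z^d$ by $w(m/k)$. If $F$ is even, then $V_kF$ belongs to the space $\mathcal Q_k$ of even polynomials on $\mathbb R^d$ of degree at most $k$. Put
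$$D_1=V_1,\qquad D_k=V_k-V_{k/2},\qquad H_sg=\chi\cdot(g_s-\bar g).$$
Then
$$P_sg(\theta)=\bar g+\sum_k\mathbb E\,(D_kH_sg)(A\theta). \tag{2.1}$$

For $q\in\mathcal Q_k$ the regression function $z\mapsto\mathbb E\,q(\Gamma z)$ belongs to the space $\mathcal P_k$ of even polynomials on $\mathbb S^d$ of degree at most $k$. Fit it by least squares over $\mathcal P_k$ to the data $(Z_j,q(U_j))$, $j\le n$. Let $\hat E_kq\in\mathcal H$ be the restriction of the fit to the equator, or zero if the fit is not unique. In view of (2.1) we set
$$\hat P_sg=\bar g+\sum_{k\le T}\hat E_kD_kH_sg .$$
This operator has rank $O(T^{d-1})$. With $\hat\lambda_T(s)$ its spectral radius, the estimator is
$$\hat\gamma_T(s)=s^{-1}\log\hat\lambda_T(s)\quad(s>0),\qquad \hat\gamma_T(0)=\hat\gamma_T(1/n), \tag{2.2}$$
where we put $\hat\gamma_T(s)=0$ if $\hat\lambda_T(s)=0$. It is essential that each block $D_k$ has its own regression degree. The low frequencies then pay only a small price for extrapolation to the equator.

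## 3. Upper and lower risk bounds

We consider the following class of densities.

**Definition.** For $\alpha,\kappa>0$ and $M\ge1$, the class $\mathcal F=\mathcal F(\alpha,\kappa,M)$ consists of the densities which satisfy Assumption 1 and
$$\gamma_f(0)\le-1/M,\qquad \gamma_f(\kappa)\ge0. \tag{3.1}$$

The function $s\gamma_f(s)$ is convex, and $\gamma_f$ is continuous by Lemma 5.1. Hence $\gamma_f$ has exactly one zero $\kappa_f\in(0,\kappa]$, and $\lambda'(\kappa_f)>0$. By Lemma 5.3, $\mathbb P(|X_1|>x)\asymp x^{-\kappa_f}$. Thus $\mathcal F$ describes stationary processes with tail index at most $\kappa$. Put
$$\rho_n=\begin{cases}n^{-1/2},&\kappa<d+2s,\\[2pt] (\log n/n)^{1/2},&\kappa=d+2s,\\[2pt] n^{-\frac{\alpha+d+s}{2\alpha+d+\kappa}},&\kappa>d+2s,\end{cases}\qquad\quad \mu(\kappa)=\max\{2\alpha+d+\kappa,\ \alpha+2d\}.$$

**Theorem 3.1.** *Let $s\ge0$, $\kappa>0$ and $\alpha>(d-1)/2$. If $T\asymp n^{1/\mu(\kappa)}$, then the estimator (2.2) satisfies*
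$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb P_f\big(|\hat\gamma_T(s)-\gamma_f(s)|>x\rho_n\big)=0 .$$

The next theorem shows that all three rates are optimal.

**Theorem 3.2.** *Let $s\ge0$ with $s\notin\{2,4,\dots\}$, let $\alpha,\kappa>0$, and let $M$ be sufficiently large. There is $c>0$ such that every sequence of estimators $\tilde\gamma_n$ based on $X_1,\dots,X_{n+1}$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb P_f\big(|\tilde\gamma_n-\gamma_f(s)|>c\rho_n\big)\ge1/3 .$$

The threshold has a simple explanation. The part of $|v|^s$ or $\log|v|$ at frequency $k$ has squared $L^2$ norm of order $k^{-d-2s}$. The intercept blurs this frequency unless $|X_j|\gtrsim k$, which leaves about $nk^{-\kappa}$ observations. The variances $n^{-1}k^{\kappa-d-2s}$ are summable exactly when $\kappa<d+2s$.

Although $f$ is a function of $d(d+1)$ variables, the rates do not deteriorate as $d$ grows, as long as $\alpha>(d-1)/2$. Positive even orders are excluded from Theorem 3.2 because $|v|^s$ is then a polynomial. We do not know whether $\rho_n$ is always attainable for $\alpha\le(d-1)/2$.

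*Exogenous regressors.* Suppose instead that $Y_j=A_jX_j+B_j$ is observed, where the $X_j$ are i.i.d., independent of the coefficients, and have a density of order $(1+|x|)^{-d-\kappa}$. The design properties used in our proofs then hold by assumption. Both theorems remain true with (3.1) omitted. For $d=1$ this is the design of [13] with $\kappa=\beta+1$. Under Assumption 1, a moment $\mathbb E|A|^s$ whose order is not an even integer therefore has minimax rate $n^{-1/2}$ exactly when $s>\beta/2$.

Finally, the estimator is asymptotically normal below the threshold.

**Theorem 3.3.** *In the setting of Theorem 3.1 let $\kappa<d+2s$ and $f\in\mathcal F$. There are stationary ergodic martingale differences $\zeta_j$ with $0<\mathbb E\zeta_1^2<\infty$ such that*
$$\sqrt n\,\big(\hat\gamma_T(s)-\gamma_f(s)\big)=\frac1{\lambda(s)\sqrt n}\sum_{j=1}^n\zeta_j+o_{\mathbb P}(1)\ \xrightarrow{\ d\ }\ N\big(0,\mathbb E\zeta_1^2/\lambda(s)^2\big).$$

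## 4. Adaptation

### 4.1. Adaptation with respect to $\kappa$

Let $\hat x$ be the $\lceil\sqrt n\rceil$-th largest of $|X_1|,\dots,|X_n|$, and put
$$\tilde\kappa=\frac{\log n}{2\log(2+\hat x)} .$$
This crude estimator is accurate enough for choosing $T$.

**Proposition 4.1.** *Let $s\ge0$, and let $\alpha>(d-1)/2$ be known. If $T$ is the smallest power of two above $n^{1/\mu(\tilde\kappa)}$, then the conclusion of Theorem 3.1 holds for every $\kappa>0$. That of Theorem 3.3 holds for every $\kappa<d+2s$.*

### 4.2. Adaptation with respect to both parameters

We use the method of Lepski [16]. Let $\mathcal T$ be the set of powers of two between $\log n$ and $(n/\log^6n)^{1/(2d-1+\max(\tilde\kappa,1))}$. Put $\hat v_T^2=n^{-1}\sum_{k\le T}k^{\tilde\kappa-d-2s}$ and
$$\hat T=\min\big\{T\in\mathcal T:\ |\hat\gamma_T(s)-\hat\gamma_{T'}(s)|\le\hat v_{T'}\log n\ \text{ for all }T'\in\mathcal T,\ T'\ge T\big\},$$
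with $\hat T=1$ if $\mathcal T$ is empty.

**Theorem 4.1.** *For all $s\ge0$, $\kappa>0$ and $\alpha>(d-1)/2$, the conclusion of Theorem 3.1 holds for $\hat\gamma_{\hat T}(s)$ with $\rho_n\log n$ in place of $\rho_n$.*

### 4.3. Estimation of the tail index

The order $s=\kappa_f$ always lies in the parametric regime, since $\kappa_f<d+2\kappa_f$. Let $T$ be the smallest power of two above $n^{1/(2d+3\tilde\kappa/2)}$. Interpolate $\hat\lambda_T(s)-1$ linearly between the points of $n^{-1/3}\mathbb N\cap[0.9\tilde\kappa,1.1\tilde\kappa]$. Let $\hat\kappa$ be the smallest zero of the interpolant, or $\tilde\kappa$ if there is none. This construction uses neither $\alpha$ nor $\kappa$.

**Theorem 4.2.** *Let $d\ge1$ and $f\in\mathcal F(\alpha,\kappa,M)$ for some $\alpha,\kappa>0$. Then $\sqrt n(\hat\kappa-\kappa_f)$ converges in distribution to a centered normal law with positive variance.*

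## 5. Proofs

The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. In the upper bounds they depend only on $d,\alpha,M,w,\chi$, on upper bounds for $s$ and $\kappa$, and on the constants in the choice of $T$. We write $e$ and $\nu$ for the right and left eigenfunctions of $P_s$ from Lemma 5.1, and $F_s=H_se/s$. For an event $\Omega$ put $[Y]_\Omega=(\mathbb E\,Y^2\mathbf 1_\Omega)^{1/2}$.

### 5.1. Proofs for Section 3

**Proof of Theorem 3.1.** Let $s>0$, and let $\log n\le T\le T_*$, where $T_*$ is deterministic and
$$T_*^{\,2d-1+\max(\kappa,1)}\le Cn/\log^6n. \tag{5.1}$$
Steps 1 to 3 hold for every $\alpha>0$.

*Step 1: the Gram matrices.* Put $\epsilon_n=T_*^{-d/2}/\log n$. Let $\Omega_0$ be the event that
$$\Big|\frac1n\sum_{j=1}^n h(Z_j)^2-\mathbb E\,h(Z)^2\Big|\le\epsilon_n\,\mathbb E\,h(Z)^2\qquad\text{for all }h\in\mathcal P_{T_*}.$$
As in [6], we combine blocking with a matrix concentration inequality. By [21, Theorem 1.1], the average of $N$ i.i.d. positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $L$ differs from $I$ by more than $\epsilon\in(0,1)$ with probability at most $2m\exp(-N\epsilon^2/(3L))$.

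Split $\{1,\dots,n\}$ into residue classes modulo $\lceil\log^2n\rceil$. By Lemma 5.3(b), the $Z_j$ in one class are within total variation distance $Cn\varrho^{\log^2n}$ of an i.i.d. sample. For the Gram matrix of an orthonormal basis of $\mathcal P_{T_*}$ we have $m\le CT_*^d$, and Lemma 5.4 gives $L\le CT_*^{d-1+\max(\kappa,1)}$. By (5.1), $N\epsilon_n^2/L\ge c\log^2n$. A union bound over the classes shows that $\mathbb P(\Omega_0)\to1$ uniformly on $\mathcal F$.

*Step 2: the regression errors.* Define $N_k:(\mathcal Q_k,\|\cdot\|_2)\to\mathcal H$ by $N_kq(\theta)=\hat E_kq(\theta)-\mathbb E\,q(A\theta)$. Let $b$ be the vector of a basis of $\mathcal P_k$ which is orthonormal for the law of $Z$, and let $\hat G=n^{-1}\sum_jb(Z_j)b(Z_j)^\top$. The regression function lies in $\mathcal P_k$. Hence, on $\Omega_0$,
$$\langle g,N_kq\rangle=a_g^\top\hat G^{-1}m_q,\qquad a_g=\langle g,b(\cdot,0)\rangle,\qquad m_q=\frac1n\sum_{j=1}^nb(Z_j)\,\xi_j(q),$$
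where $\xi_j(q)=q(U_j)-\mathbb E[q(U_j)|Z_j]$.

The $\xi_j(q)$ are martingale differences with conditional variance at most $C\|q\|_2^2$. Therefore $\mathbb E(a^\top m_q)^2\le C|a|^2\|q\|_2^2/n$ for deterministic $a$, and $\mathbb E|m_q|^2\le Ck^d\|q\|_2^2/n$. Lemma 5.4 gives $|a_g|\le Ck^{\kappa/2}\|g\|$. On $\Omega_0$ the operator norm of $\hat G^{-1}-I$ is at most $2k^{-d/2}/\log n$. Consequently
$$[\langle g,N_kq\rangle]_{\Omega_0}+\log n\cdot[\langle g,N_kq\rangle-a_g^\top m_q]_{\Omega_0}\le Cn^{-1/2}k^{\kappa/2}\|g\|\,\|q\|_2. \tag{5.2}$$
The domain of $N_k$ has dimension $O(k^d)$, and its range lies in a fixed space of dimension $O(k^{d-1})$. Summing squares over orthonormal bases yields
$$[\|N_k\|]_{\Omega_0}^2\le\frac{Ck^{2d-1+\kappa}}n,\qquad[\|N_k^*\nu\|]_{\Omega_0}^2\le\frac{Ck^{d+\kappa}}n,\qquad[\|N_kq\|]_{\Omega_0}^2\le\frac{Ck^{d-1+\kappa}}n\|q\|_2^2. \tag{5.3}$$
Set
$$\Omega=\Omega_0\cap\Big\{\sum_{k\le T_*}\|N_k\|\le\frac1{\log n}\Big\},\qquad\eta=\sum_{k\le T_*}\|N_k^*\nu\| .$$
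The event $\Omega$ depends on neither $s$ nor $T$. By (5.1) and (5.3), $\mathbb P(\Omega)\to1$ uniformly, and
$$\eta\le C/\log n\ \text{ on }\Omega,\qquad[\eta]_\Omega\le CT_*^{-(d-1)/2}\log^{-3}n. \tag{5.4}$$

*Step 3: linearization.* We have $\hat P_s-P_s=N+R$, where
$$N=\sum_{k\le T}N_kD_kH_s,\qquad Rg(\theta)=\mathbb E\,(V_TH_sg-H_sg)(A\theta).$$
Lemma 5.2 gives
$$\|R\|\le CT^{-\alpha},\qquad\|Re\|\le Cs\,T^{-\alpha-d-s},\qquad\|D_kF_s\|_2\le Ck^{-s-d/2}.$$
On $\Omega$ we have $\|N\|\le C/\log n$ and $\|N^*\nu\|\le C\eta$. Thus Lemma 5.1(b) applies for large $n$. On $\Omega$ it shows that $\hat\lambda_T(s)-\lambda(s)\to0$ uniformly, and that
$$\Big|\frac{\hat\lambda_T(s)-\lambda(s)}s-\frac{\langle\nu,Ne\rangle}s\Big|\le CT^{-\alpha-d-s}+C(T^{-\alpha}+\eta)\frac{\|Ne\|}s. \tag{5.5}$$

Let $\omega_k=a_\nu^\top b\in\mathcal P_k$. Then $\mathbb E\,\omega_k(Z)^2\le Ck^\kappa$, and
$$\mathbb E\,\omega_k(Z)h(Z)=\langle\nu,h(\cdot,0)\rangle\qquad\text{for all }h\in\mathcal P_k. \tag{5.6}$$
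Define
$$\zeta_{j,T}(s)=\sum_{k\le T}\omega_k(Z_j)\,\xi_j(D_kF_s),\qquad\bar\zeta_T(s)=\frac1n\sum_{j=1}^n\zeta_{j,T}(s),\qquad v_T^2=\frac1n\sum_{k\le T}k^{\kappa-d-2s}.$$
The Fourier supports of the functions $(D_kF_s)^\circ$ have bounded overlap. Hence
$$\mathbb E\,\zeta_{1,T}(s)^2\le C\,\mathbb E\Big\|\sum_{k\le T}\omega_k(Z)D_kF_s\Big\|_2^2\le C\sum_{k\le T}k^\kappa\|D_kF_s\|_2^2\le Cnv_T^2, \tag{5.7}$$
so that $\mathbb E\,\bar\zeta_T(s)^2\le Cv_T^2$. From (5.2), (5.3) and the Cauchy–Schwarz inequality we obtain
$$\big[\langle\nu,Ne\rangle/s-\bar\zeta_T(s)\big]_\Omega\le\frac{Cv_T}{\sqrt{\log n}}, \tag{5.8}$$
$$\big[\|Ne\|/s\big]_\Omega\le\frac C{\sqrt n}\sum_{k\le T}k^{(\kappa-1)/2-s}\le CT^{(d-1)/2}\sqrt{\log T}\;v_T. \tag{5.9}$$

*Step 4: conclusion.* By (5.4), the event $\Omega_s=\Omega\cap\{\eta\le T_*^{-(d-1)/2}/\log n\}$ has probability tending to one, uniformly. Since $\alpha>(d-1)/2$, the bounds (5.5), (5.8) and (5.9) give
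$$\Big[\frac{\hat\lambda_T(s)-\lambda(s)}s-\bar\zeta_T(s)\Big]_{\Omega_s}\le CT^{-\alpha-d-s}+o(v_T), \tag{5.10}$$
uniformly in $T$, $s$ and $f$. Therefore
$$[\hat\gamma_T(s)-\gamma(s)]_{\Omega_s}\le C\,(T^{-\alpha-d-s}+v_T). \tag{5.11}$$
Taking $s=1/n$ and using Lemma 5.1(c), we see that (5.11) also holds for $s=0$, with the event $\Omega_{1/n}$.

The choice $T=T_*\asymp n^{1/\mu(\kappa)}$ satisfies (5.1), because $\mu(\kappa)>2d-1+\max(\kappa,1)$. It makes the right-hand side of (5.11) of order $\rho_n$. ∎

**Proof of Theorem 3.2.** Fix $\theta_1=(1,0,\dots,0)^\top$. If $AO$ has the same law as $A$ for all orthogonal $O$, then $P_s1$ is constant. In this case
$$\lambda(s)=\mathbb E|A\theta_1|^s,\qquad\gamma(0)=\mathbb E\log|A\theta_1|. \tag{5.12}$$
Both hypotheses will have this invariance.

Let $f_0$ be a smooth radial density with compact support and $f_0(0)>0$, scaled so that $\mathbb E|A\theta_1|^\kappa=1$. By Jensen's inequality, $\gamma_{f_0}(0)<0$. Take $M$ so large that $f_0\in\mathcal F(\alpha,\kappa,M/2)$. Choose $r_0>0$ such that $f_0$ is bounded away from zero on the ball of radius $3r_0$.

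*Step 1: the perturbations.* We choose three functions.

- $g$ is a smooth density on $\mathbb R^d$ supported in $\{|b|\le r_0\}$.
- $\varphi\ge0$ is a smooth function of $a\in\mathbb R^{d\times d}$, invariant under left and right orthogonal multiplication. It has compact support in $\{|a|<r_0,\ \operatorname{rank}a\ge d-1\}$ and is positive at some singular matrix.
- $\psi(x)=\int\cos(xy)\beta(y)\,dy$, where $\beta$ is a smooth density supported in $[1,2]$.

Suppose that a polynomial $\Phi$ has its gradient bounded away from zero on the compact support of $h$. Repeated integration by parts gives
$$\Big|\int\psi(x\Phi)\,h\Big|\le C_mx^{-m}\|h\|_{W^{m,1}}\qquad(x>0,\ m\in\mathbb N). \tag{5.13}$$
Put
$$\Delta_k(a,b)=\big(\psi(k\det a)-c_k\big)\,\varphi(a)\,g(b),$$
with $c_k$ such that $\int\Delta_k=0$. The gradient of $\det$ is the cofactor matrix, which does not vanish on the support of $\varphi$. Thus $c_k=O(k^{-m})$ for all $m$. Moreover $\|\Delta_k\|_{C^\alpha}\le Ck^\alpha$.

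Let $\delta_k(\cdot|z)$ be the density of the image of $\Delta_k$ under $(a,b)\mapsto az'+tb$, where $z=(z',t)\in\mathbb S^d$ and $t\ge0$. It is uniformly bounded and supported in $\{|v|\le2r_0\}$. We claim that
$$|\delta_k(v|z)|\le C_m(1+k|v|+kt)^{-m}\qquad\text{for all }m. \tag{5.14}$$
The term with $c_k$ clearly obeys this bound, so we omit it. For $t>0$,
$$\delta_k(v|z)=\int\psi(k\det a)\,\varphi(a)\,t^{-d}g\big((v-az')/t\big)\,da .$$
The amplitude has $W^{m,1}$ norm $O(t^{-m})$, so (5.13) gives the bound $C_m(kt)^{-m}$. This proves (5.14) when $t>1/2$ or $|v|\le2r_0t$.

Next let $t=0$. By invariance we may take $z'=\theta_1$. Writing $a=(v,a')$ and $\theta=v/|v|$, we have
$$\delta_k(v|\theta_1,0)=\int\psi\big(k|v|\det(\theta,a')\big)\,\varphi(v,a')\,da'.$$
For $d=1$ this is $\psi(kv)\varphi(v)$, and (5.14) is clear. For $d\ge2$, suppose that $(x\theta,a')\in\operatorname{supp}\varphi$ for some $x\ge0$. Then $(\theta,a')$ has rank at least $d-1$, so $\theta$ and some $d-2$ columns of $a'$ are linearly independent. The derivative of $\det(\theta,a')$ with respect to the remaining column is nonzero. By compactness, (5.13) applies uniformly in $v$ and yields (5.14).

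Finally let $0<t\le1/2$. Then $\delta_k(\cdot|z)$ arises from the case $t=0$ by a dilation with factor $|z'|\in[1/2,1]$ and a convolution with a density supported in $\{|v|\le r_0t\}$. This gives (5.14) for $|v|>2r_0t$ and proves the claim.

*Step 2: the effect on the functional.* Put $\ell(v)=|v|^s$ for $s>0$ and $\ell(v)=\log|v|$ for $s=0$. Substitute $v=y/k$, and use $\int\delta_k=0$ when $s=0$. By (5.14) and dominated convergence,
$$k^{d+s}\int\ell(v)\,\delta_k(v|\theta_1,0)\,dv\ \longrightarrow\ J=\int\ell(y)\Psi(y)\,dy, \tag{5.15}$$
where
$$\Psi(y)=\int\psi\big(y^\top\mathfrak n(a')\big)\,\varphi(0,a')\,da'$$
and $\mathfrak n(a')$ is defined by $\det(y,a')=y^\top\mathfrak n(a')$. For $d=1$ this reads $\Psi=\varphi(0)\psi$.

By invariance $\varphi(0,\cdot)$ is not identically zero, and $|\mathfrak n(a')|\asymp1$ on its support. The definition of $\psi$ and the left invariance of $\varphi$ now show that $\Psi$ is the Fourier transform of a nonzero, nonnegative, smooth radial function supported in an annulus. Away from the origin, the Fourier transform of $\ell$ is a nonzero multiple of $|\cdot|^{-d-s}$, because $s\notin\{2,4,\dots\}$. Hence $J\ne0$. Choose $k_0$ such that the left-hand side of (5.15) lies between $J/2$ and $2J$ for all $k\ge k_0$.

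*Step 3: the alternative.* Take $T\asymp n^{1/(2\alpha+d+\kappa)}$ if $\kappa\ge d+2s$, and $T=k_0$ otherwise. For a small constant $c_1>0$ put
$$\Sigma=\sum_{k_0\le k\le T}k^{\kappa-d-2s},\qquad\varepsilon=\frac{c_1}{\sqrt{n\Sigma}},\qquad f_1=f_0\pm\varepsilon\sum_{k_0\le k\le T}k^{\kappa-s}\Delta_k .$$
Since $\lambda(\kappa)$ in (5.12) is linear in the density, we can choose the sign so that $\gamma_{f_1}(\kappa)\ge0$. The perturbation has Hölder norm at most $C\varepsilon T^{\kappa-s+\alpha}\le Cc_1$, and it tends to zero uniformly. For small $c_1$ and large $n$ we thus have $f_1\in\mathcal F$ and $f_1\ge f_0/2$. By (5.12) and (5.15),
$$|\gamma_{f_1}(s)-\gamma_{f_0}(s)|\asymp\varepsilon\Sigma\asymp c_1\rho_n. \tag{5.16}$$

Both conditional densities of $U$ are bounded away from zero on $\{|v|\le2r_0\}$. The Kullback–Leibler divergence of the two transition laws at $z=(z',t)$ is therefore at most
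$$C\varepsilon^2\int\Big(\sum_{k_0\le k\le T}k^{\kappa-s}\delta_k(v|z)\Big)^2dv .$$
If $\kappa<d+2s$, this is at most $C\varepsilon^2\Sigma$. Otherwise (5.14) bounds the sum by $C(|v|+t+1/T)^{s-\kappa}$, and the divergence by $C\varepsilon^2(t+1/T)^{d+2s-2\kappa}$. Under $f_0$, the last coordinate of $Z$ is at most $1/k$ with probability $O(k^{-\kappa})$, by Lemma 5.3(a). So the expected divergence is at most $C\varepsilon^2\Sigma=Cc_1^2/n$ in both cases.

Start both chains in the stationary law of $f_0$, $n$ steps before the observations begin. The total divergence is at most $Cc_1^2$. By Pinsker's inequality, the total variation distance is at most $1/4$ for small $c_1$. By Lemma 5.3(b), the observed part of the second chain is within distance $o(1)$ of its stationary version. Le Cam's two-point inequality and (5.16) complete the proof. ∎

**Proof of Theorem 3.3.** Here $v_T\asymp n^{-1/2}$. Also $T^{-\alpha-d-s}=o(n^{-1/2})$, because $\mu(\kappa)<2(\alpha+d+s)$.

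By Lemma 5.1(a), $\nu$ and $F_s$ are continuous in $s$ with values in $L^2$. This includes $s=0$, where $F_0(v)=\chi(v)\{\log|v|+\dot e(v/|v|)\}$ and $\dot e=\partial_se|_{s=0}$. The estimate (5.7) applies to any subset of the indices $k$. Hence $\zeta_{j,T}(s)$ converges in $L^2$ to a limit $\zeta_j(s)$ as $T\to\infty$. The convergence is locally uniform on $\{s\ge0:d+2s>\kappa\}$, so the limit is $L^2$-continuous in $s$. By orthogonality of martingale differences,
$$\bar\zeta_T(s_n)=\frac1n\sum_{j=1}^n\zeta_j(s)+o_{\mathbb P}(n^{-1/2})\qquad\text{for deterministic }s_n\to s,\ T\to\infty. \tag{5.17}$$
The expansion follows from (5.10), with $s_n=1/n$ if $s=0$. Asymptotic normality follows from the central limit theorem for square-integrable stationary ergodic martingale differences [3].

For fixed $\Gamma$, the function $z\mapsto(D_kF_s)(\Gamma z)$ belongs to $\mathcal P_k$. By (5.6), $\mathbb E[\zeta_1(s)|\Gamma_1]$ therefore equals $\int\nu(\theta)F_s(A_1\theta)\,d\theta$ minus its mean. For invertible $a$ with $|a|\le M$, the integral $\int\nu(\theta)F_s(xa\theta)\,d\theta$ is strictly increasing in $x\in(0,1]$. Since $A_1$ has a density, the conditional expectation is not a.s. constant. Hence $\mathbb E\,\zeta_1(s)^2>0$. ∎

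### 5.2. Proofs for Section 4

Since $f\in\mathcal F(\alpha,\kappa_f,M)$, we may use the preceding bounds with $\kappa_f$ in place of $\kappa$. In this subsection $v_T$ is defined with $\kappa_f$.

**Proof of Proposition 4.1.** By Lemma 5.3(b), the number of $j\le n$ with $|X_j|>x$ has variance at most $C\{1+n\,\mathbb P(|X|>x)\log^2n\}$. Lemma 5.3(a) and Chebyshev's inequality show that $\hat x\asymp n^{1/(2\kappa_f)}$ with probability tending to one, uniformly on $\mathcal F$. On this event
$$|\tilde\kappa-\kappa_f|\le C/\log n. \tag{5.18}$$
So $T$ takes one of a bounded number of deterministic values of order $n^{1/\mu(\kappa_f)}$, and it suffices to treat each of them.

Let $T_1\asymp n^{1/\mu(\kappa)}$. Then $T\ge cT_1$, so the bias in (5.11) is $O(\rho_n)$. The terms of $v_T^2$ with $k\le T_1$ sum to $O(\rho_n^2)$, because $\kappa_f\le\kappa$. Each remaining term is at most $Ck^{-2(\alpha+d+s)}$, because $k^{2\alpha+d+\kappa_f}\le Cn$. Hence $v_T\le C\rho_n$, which proves the first claim. The second follows because the limit $\zeta_j(s)$ does not depend on $T$. ∎

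**Proof of Theorem 4.1.** Let $T_0\asymp n^{1/\mu(\kappa_f)}$. On the event (5.18) and for large $n$, we have $T_0\in\mathcal T$ and $\hat v_T\asymp v_T$ on $\mathcal T$. Moreover, $\mathcal T$ is bounded by a deterministic $T_*$ which satisfies (5.1).

For $T\ge T_0$ the bias in (5.11) is at most $Cv_T$. There are $O(\log n)$ values of $T$. By Chebyshev's inequality, with probability tending to one uniformly,
$$|\hat\gamma_T(s)-\gamma(s)|\le v_T(\log n)^{3/4}\qquad\text{for all }T_0\le T\le T_* .$$
Then $\hat T\le T_0$ for large $n$. The definition of $\hat T$ gives $|\hat\gamma_{\hat T}(s)-\gamma(s)|\le Cv_{T_0}\log n$. By the preceding proof, $v_{T_0}\le C\rho_n$. ∎

**Proof of Theorem 4.2.** Write $\kappa=\kappa_f$. By (5.18) we may assume that $T=T_*\asymp n^{1/(2d+3\kappa/2)}$ is deterministic, and consider only $s\in[0.8\kappa,1.2\kappa]$. Then (5.1) holds and $T^{-d-s}=o(n^{-1/2})$. The first inequality in (5.9) gives $[\|Ne\|]_\Omega\le Cn^{-1/2}$. Without any restriction on $\alpha>0$, the bounds (5.4), (5.5), (5.7) and (5.8) now yield
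$$[\hat\lambda_T(s)-\lambda(s)-s\bar\zeta_T(s)]_\Omega=o(n^{-1/2}),\qquad[\hat\lambda_T(s)-\lambda(s)]_\Omega\le Cn^{-1/2},$$
uniformly in $s$.

By convexity, $|\lambda(s)-1|\ge c|s-\kappa|$ on this interval. Consider the grid points at distance at least $n^{-1/3}$ from $\kappa$. The probability that $\Omega$ occurs and that $\hat\lambda_T(s)-1$ has the wrong sign at one of them is at most $Cn^{-1/3}\sum_{i\ge1}i^{-2}$. So, with probability tending to one, the interpolant has a zero and all its zeros lie within $2n^{-1/3}$ of $\kappa$.

At the at most seven grid points within $3n^{-1/3}$ of $\kappa$, Taylor's formula and (5.17) give
$$\hat\lambda_T(s)-1=\lambda'(\kappa)(s-\kappa)+\frac\kappa n\sum_{j=1}^n\zeta_j(\kappa)+o_{\mathbb P}(n^{-1/2}).$$
Linear interpolation preserves this expansion. Hence $\sqrt n(\hat\kappa-\kappa)$ is asymptotically normal with mean zero and variance $\kappa^2\,\mathbb E\,\zeta_1(\kappa)^2/\lambda'(\kappa)^2>0$. ∎

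### 5.3. The transfer operator

**Lemma 5.1.** *Under Assumption 1 the following holds for $s\ge0$ in a bounded set.*

*(a) There are a number $\lambda=\lambda(s)$ and functions $e,\nu\in\mathcal H$, all with values in $[c,C]$ and analytic in $s$, such that*
$$P_se=\lambda e,\qquad P_s^*\nu=\lambda\nu,\qquad\bar e=\langle\nu,e\rangle=1.$$
*Moreover $\mathbb E|A_j\cdots A_1|^s\asymp\lambda^j$.*

*(b) If $E$ is a real operator with $\|E\|\le c$, then the spectral radius $\tilde\lambda$ of $P_s+E$ satisfies*
$$|\tilde\lambda-\lambda-\langle\nu,Ee\rangle|\le C\,\|E^*\nu\|\,\|Ee\| .$$

*(c) $\|e-1\|\le Cs$ and $|\gamma(s)-\gamma(0)|\le Cs$.*

**Proof.** (a) Up to a constant factor, $P_s$ has the kernel $\int_{\mathbb R}|x|^{s+d-1}f_{U|Z}(x\theta'|\theta,0)\,dx$. It lies between two positive constants and is analytic in $s>-d$. By Jentzsch's theorem [4], such a kernel has a positive eigenfunction $e$. The kernel bounds imply $c\le\lambda,e\le C$ when $\bar e=1$.

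The Markov kernel $g\mapsto P_s(eg)/(\lambda e)$ has a density between two positive constants. Doeblin's theorem gives an invariant density $e\nu$ and
$$\sup_\theta|\lambda^{-j}P_s^jg(\theta)-\langle\nu,g\rangle e(\theta)|\le C\varrho^j\|g\|\qquad(j\ge1). \tag{5.19}$$
So $\lambda$ is a simple isolated eigenvalue, which implies analyticity [14, Chapter VII]. The last claim follows from $P_s^j1\asymp P_s^je=\lambda^je$.

(b) By (5.19), the resolvent of $P_s$ is uniformly bounded outside the disc of radius $(1+\varrho)\lambda/2$ and a small disc around $\lambda$. For small $\|E\|$, the spectrum of $P_s+E$ outside the first disc is therefore one simple real eigenvalue $\tilde\lambda$ near $\lambda$, with a nearby spectral projection [14, Chapter IV].

Write its eigenvector as $e+y$ with $\langle\nu,y\rangle=0$, and put $\Pi g=g-\langle\nu,g\rangle e$. The eigenvalue equation splits into
$$\tilde\lambda-\lambda=\langle\nu,E(e+y)\rangle,\qquad(\tilde\lambda-P_s)y=\Pi E(e+y).$$
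The second identity and (5.19) give $\|y\|\le C\|Ee\|$. The first then gives the claim.

(c) It suffices to consider small $s$. We have $P_01=1$ and $\|P_s-P_0\|\le Cs$. Apply the proof of (b) to $P_0$, with left eigenfunction $\nu_0$, and to $E=P_s-P_0$. This gives $\|e-1\|\le Cs$ and
$$\lambda(s)=1+s\int\nu_0(\theta)\,\mathbb E\log|A\theta|\,d\theta+O(s^2).$$
By the ergodic theorem for the Doeblin chain with kernel $P_0$, the integral is the a.s. limit of $j^{-1}\log|A_j\cdots A_1\theta|$ for every $\theta$. It therefore equals $\gamma(0)$. ∎

The next lemma is the key to the rates. The unknown function $F_s$ can be approximated as well as $|v|^s$, however small $\alpha$ is.

**Lemma 5.2.** *Under Assumptions 1 and 2, the operators $V_k$ are uniformly bounded for $\|\cdot\|_1$ and $\|\cdot\|_2$, and the following holds.*

*(a) If $G=F-V_kF$ or $G=D_kF$, then $\sup_\theta|\mathbb E\,G(A\theta)|\le Ck^{-\alpha}\|G\|_1$.*

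*(b) For $s>0$ in a bounded set and $p\in\{1,2\}$, we have $\|F_s\|_2\le C$ and $\|F_s-V_kF_s\|_p\le Ck^{-s-d/p}$.*

**Proof.** On the torus, $V_k$ is the convolution with a rescaled Schwartz kernel whose moments of positive order vanish. Over the ball $\{|v|\le2M\}$, the cosine substitution is a local diffeomorphism. This gives boundedness and, for $F$ supported in that ball, the Jackson inequalities
$$\|F-V_kF\|_p\le C_mk^{-m}\|F\|_{W^{m,p}},\qquad\|F-V_kF\|_\infty\le Ck^{-\alpha}\|F\|_{C^\alpha}. \tag{5.20}$$

(a) Up to a constant factor, $\mathbb E\,G(A\theta)$ is the integral of $G^\circ h^\circ$ over the torus, where
$$h(v)=f_{U|Z}(v|\theta,0)\prod_{i=1}^d(9M^2-v_i^2)^{1/2}.$$
For large $k$, the function $G^\circ$ has no frequencies of length below $ck$. We may thus replace $h$ by $h-V_lh$ for some $l\asymp k$ and apply (5.20). For bounded $k$ the claim is trivial.

(b) First let $g$ be a polynomial of degree at most $l$ on $\mathbb S^{d-1}$. Write
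$$\chi g_s=\sum_{i\ge0}2^{-is}G(2^i\cdot),\qquad G=\big(\chi-\chi(2\,\cdot)\big)g_s .$$
By Bernstein's inequality, the derivatives of $G$ of order $m$ are $O(l^m\|g\|_\infty)$. With $m\ge s+d+1$, (5.20) gives
$$\|(I-V_k)H_sg\|_p\le C\|g\|_\infty\sum_{i\ge0}2^{-i(s+d/p)}\min\Big(1,\frac{2^il}k\Big)^m\le C\|g\|_\infty\min\Big(1,\frac lk\Big)^{s+d/p}. \tag{5.21}$$
The smooth term $\bar g\chi$ is absorbed in the summand $i=0$.

For $g=1$ we gain a factor $s$. Choose a smooth function $L$ which equals $(|v|^s-1)/s$ for $|v|\ge1$, with derivatives locally bounded uniformly in $s$. Then $G(v)=2^{-s}L(2v)-L(v)+(2^{-s}-1)/s$ is supported in the unit ball. Telescoping gives $H_s1=s\chi L+s\sum_{i\ge0}2^{-is}G(2^i\cdot)$. As before,
$$\|(I-V_k)H_s1\|_p\le Cs\,k^{-s-d/p}. \tag{5.22}$$

We now use the eigenvalue equation to improve the regularity of $e$ step by step. Lemma 5.1(c) gives $\|H_se\|_2\le Cs$. The function $q_k(\theta)=\mathbb E\,(D_kH_se)(A\theta)$ is a polynomial of degree at most $k$. By (a), $b_k=\|q_k\|_\infty\le Cs\,k^{-\alpha}$. By (2.1) we have $\lambda e=1+\sum_lq_l$, and hence
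$$e=1+\lambda^{-1}\sum_l(q_l-\bar q_l). \tag{5.23}$$
Insert (5.23) into the definition of $q_k$. Then (a), (5.21) and (5.22) with $p=1$ give
$$b_k\le Ck^{-\alpha}\Big\{s\,k^{-s-d}+\sum_lb_l\min(1,l/k)^{s+d}\Big\}.$$
Suppose that $b_l\le Cs\,l^{-\sigma}$ for all $l$ and some $\sigma\ge\alpha/2$. The braces are then at most $Cs\log(2k)\,k^{-\min(\sigma,s+d)}$. So the same bound holds with the exponent $\min(\sigma,s+d)+\alpha/2$.

After a bounded number of repetitions we obtain $b_l\le Cs\,l^{-s-d-\alpha/2}$, so that $\sum_lb_l\,l^{s+d}\le Cs$. Applying (5.21) and (5.22) to (5.23) proves (b). ∎

### 5.4. The design

The tail estimate below is a weak form of Kesten's theorem [15]. We prove it because we need uniform constants.

**Lemma 5.3.** *Uniformly over $f\in\mathcal F$ the following holds.*

*(a) $\mathbb P(|X|>x)\asymp x^{-\kappa_f}$ for $x\ge1$, and $X$ has a density $f_X(y)\ge c(1+|y|)^{-d-\kappa_f}$.*

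*(b) For some $r>0$ we have $\mathbb E|X|^r\le C$. The law of the chain $j$ steps after a start at $y$ is within total variation distance $C(1+|y|^r)\varrho^j$ of the stationary law.*

**Proof.** By Lemma 5.1 and (3.1), there is a fixed $r\in(0,\min(\alpha,1)]$ with $\mathbb E|\Pi_j|^r\le C\varrho^j$, where $\Pi_j=A_1\cdots A_j$. The stationary law is that of $X=\sum_{j\ge0}\Pi_jB_{j+1}$, so $\mathbb E|X|^r\le C$.

The transition density $\int f(a,\cdot-ay)\,da$ is bounded. In $L^1$ it changes by at most $C|y-y'|^r$ when $y$ is replaced by $y'$. Drive the chain and a stationary copy with the same coefficients for $j-1$ steps, and apply this bound in the last step. This proves (b).

For (a) write $\kappa=\kappa_f$. The proof of Lemma 5.1(a) also applies to $A^\top$, which has the same function $\lambda$. It provides a function $e^*(y)\asymp|y|^\kappa$ with $\mathbb E\,e^*(A^\top y)=e^*(y)$. The sum of $e^*$ over the rows of $\Pi_j$ is thus a martingale comparable to $|\Pi_j|^\kappa$, and it tends to zero a.s.

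For $x\ge\sqrt d$ let $\tau=\min\{j:|\Pi_j|>x\}$. Since $x<|\Pi_\tau|\le Mx$, optional stopping gives
$$\mathbb P\Big(\sup_j|\Pi_j|>x\Big)\asymp x^{-\kappa}. \tag{5.24}$$
The upper bound extends trivially to all $x>0$.

On $\{\tau<\infty\}$ we have $X=S+\Pi_\tau X'$, where $X'$ has the stationary law and is independent of $(S,\Pi_\tau)$. Since $X'$ has a bounded density and a bounded $r$-th moment, every slab of width $c$ contains it with probability at most $1/2$. Hence $\mathbb P(|X|>cx)\ge\mathbb P(\tau<\infty)/2$, which is the lower tail bound.

For the upper bound let $K_i$ count the indices $j$ with $2^{-i-1}x<|\Pi_j|\le2^{-i}x$. After the first such index, each further one requires the product of the new factors to have norm above $1/2$. These events have geometrically decaying probabilities. By (5.24), $\mathbb E K_i^{\kappa+1}\le C2^{i\kappa}x^{-\kappa}$. Minkowski's inequality gives
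$$\mathbb E\Big(\sum_{i\ge0}2^{-i}K_i\Big)^{\kappa+1}\le Cx^{-\kappa}.$$
On the event $\sup_j|\Pi_j|\le x$ we have $|X|\le Mx\sum_i2^{-i}K_i$. Thus $\mathbb P(|X|>Mx)\le Cx^{-\kappa}$.

Finally, put $x=2M(1+|y|)$. By the two tail bounds, $\mathbb P(x\le|X|\le Cx)\ge cx^{-\kappa}$ for a large $C$. From every state in this annulus, the transition density at $y$ is at least $cx^{-d}$, by the lower bound on $f_{U|Z}$. Stationarity gives the bound on $f_X$. ∎

The last lemma contains weighted polynomial inequalities of a classical type; compare [17].

**Lemma 5.4.** *For $f\in\mathcal F$ and $h\in\mathcal P_k$,*
$$\|h(\cdot,0)\|^2\le Ck^\kappa\,\mathbb E\,h(Z)^2,\qquad\sup_{\mathbb S^d}h^2\le Ck^{d-1+\max(\kappa,1)}\,\mathbb E\,h(Z)^2 .$$

**Proof.** By Lemma 5.3(a), $Z$ has density at least $ct^{\kappa-1}$ at the point $(z',t)$ of the upper hemisphere. Put $y_\theta(\phi)=h(\theta\cos\phi,\sin\phi)\cos^d\phi$. Since $h$ is even,
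$$\mathbb E\,h(Z)^2\ge c\int_{\mathbb S^d}h^2|t|^{\kappa-1}\ge c\int_{\mathbb S^{d-1}}\int_{-\pi}^\pi y_\theta(\phi)^2|\sin\phi|^{\kappa-1}\,d\phi\,d\theta. \tag{5.25}$$
Every trigonometric polynomial $y$ of degree $O(k)$ satisfies $\sup y^2\le Ck\int y^2$. So the set $\{|\sin\phi|\le c/k\}$ carries at most half of $\int y^2$. For $\kappa\ge1$ it follows that
$$k^{-1}y(0)^2\le C\int y^2\le Ck^{\kappa-1}\int y^2|\sin\phi|^{\kappa-1}. \tag{5.26}$$
For $\kappa<1$, apply the supremum bound to $y(\phi)\sin(k\phi)/(k\sin\phi)$. The square of the added factor is at most $(k|\sin\phi|)^{\kappa-1}$. In both cases $y(0)^2\le Ck^\kappa\int y^2|\sin\phi|^{\kappa-1}$. Integrating over $\theta$ proves the first inequality.

Next, $\int_{\mathbb S^d}h^2\le Ck^{\max(\kappa,1)-1}\,\mathbb E\,h(Z)^2$. For $\kappa\le1$, and on the region $|t|\ge1/2$, this follows directly from (5.25). In the remaining case it follows from (5.25) and (5.26). Since $\mathcal P_k$ is rotation invariant, $\sup h^2\le\dim\mathcal P_k\int_{\mathbb S^d}h^2$. As $\dim\mathcal P_k\le Ck^d$, the second inequality follows. ∎
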